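\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\def\E{{\mathbb E}}\def\Pb{{\mathbb P}}\def\Rb{{\mathbb R}}
\def\1{{\mathbf 1}}\def\Tc{{\mathcal T}}\def\Ec{{\mathcal E}}
\def\Hc{{\mathcal H}}\def\Nc{{\mathcal N}}\def\Pc{{\mathcal P}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sgn}{sgn}\DeclareMathOperator{\sym}{sym}

\begin{document}
\title{Sharp limits for testing equality between conditional Kendall's taus
given many conditioning events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Derumigny, Fermanian and Min test whether the Kendall's taus of a $p$-dimensional vector are the same given each of $m$ conditioning events. Their Wald statistic has a chi-squared limit when $m$, $p$ and the events are fixed. We prove the chi-squared approximation when all three vary with the sample size $n$, for possibly overlapping events. For balanced partitions our condition is $mp^2=o(n^{2/3})$, and a counter-example shows that it is sharp, whichever of $m$ and $p$ grows. For disjoint balanced events, we then give a sign-flip test that is asymptotically exact when $mp^2=o(n^2)$ and $m^3p^2=o(n^4)$. It attains the minimax squared separation rate, which we show to be $\sqrt m/n+m^{3/2}/n^2$. In fixed dimension, it therefore handles $o(n^{4/3})$ events, and no test can improve this exponent.
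\end{abstract}

\noindent{\bf MSC 2020:} Primary: 62G10, 62H20; Secondary: 62G20, 62C20.

\section{Introduction}

A conditional copula describes the dependence that remains between several variables once some information on covariates is given. When this information is membership of a box, one may ask whether the dependence changes from one box to another. The number of boxes is rarely small, since cutting each covariate only once already produces exponentially many. This paper determines how many boxes can be compared.

\medskip
We observe $n$ independent copies $X_i=(Y_i,Z_i)$ of $X=(Y,Z)$, where $Y\in\Rb^p$, $p\geq2$, is the conditioned vector and $Z$ gathers the covariates. The boxes $A_1,\ldots,A_m$, $m\geq2$, are Borel sets with $p_k:=\Pb(Z\in A_k)>0$. The margins of $Y$ given $Z\in A_k$ are assumed to be continuous. Set
$$q:=p(p-1)/2,\qquad D:=mq,\qquad \nu:=(m-1)q,$$
and $h(y,\tilde y):=\big(\sgn(y_a-\tilde y_a)\sgn(y_b-\tilde y_b)\big)_{a<b}\in\Rb^q$. The vector of conditional Kendall's taus in box $k$ is $\tau_k:=\E[h(Y_1,Y_2)\mid Z_1,Z_2\in A_k]$. Equality of the $m$ conditional copulas implies
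$$\Hc_0:\ \tau_1=\cdots=\tau_m.$$
The integers $m$ and $p$, the boxes and the law of $X$ may all depend on $n$.

\medskip
Derumigny, Fermanian and Min \cite[Theorem 5, Proposition 6, Corollary 7]{DFM} proved that, when none of these depends on $n$, the estimated taus are jointly asymptotically normal and the Wald statistic for $\Hc_0$ tends to $\chi^2_\nu$. Their simulations point to the limits of this result: for $n=500$ and $p=3$, a nominal level of $5\%$ becomes $25.3\%$ at $m=20$ \cite[Table 3]{DFM}. Other tests based on discretized covariates appear in \cite{DF17,KS}. In \cite{DF22}, weak convergence is established for conditional copula processes indexed by families of events. Weak convergence does not control a quadratic form of growing rank.

\medskip
For U-statistics of growing dimension, Chen \cite{Chen} treats the maximum norm, and Chakraborty and Das \cite{CD} treat the Euclidean norm. Both papers cover Kendall's taus. Neither involves the inverse of an estimated covariance matrix, which is the source of the threshold found below. The exponent $2/3$ is familiar from parametric likelihood ratio tests \cite{Portnoy,HMZX}. Comparisons of many independent groups have been studied for means and proportions \cite{AP,JF,Park}, where estimated weights are known to cause difficulties. Here the groups may overlap, their sizes are random, and the influence functions must themselves be estimated. We know of no earlier sharp range for the statistic of \cite{DFM}, nor of a minimax rate for $\Hc_0$.

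\medskip
Section~\ref{sec:wald} extends the limit theorems of \cite{DFM}, and Section~\ref{sec:sharp} shows that the range obtained is sharp. Section~\ref{sec:boot} goes beyond that range with another statistic and gives a matching lower bound. All theorems are proved in the appendices.

\section{Asymptotic test for many boxes}\label{sec:wald}

Write $\1_{ik}:=\1\{Z_i\in A_k\}$, $N_k:=\sum_i\1_{ik}$, $\hat p_k:=N_k/n$ and $h_{ij}:=h(Y_i,Y_j)$. The empirical Kendall's taus of box $k$ are
$$\hat\tau_k:=\frac1{N_k}\sum_i\1_{ik}\hat h_{ik},\qquad
\hat h_{ik}:=\frac1{N_k-1}\sum_{j\neq i}\1_{jk}h_{ij}.$$
Vectors of $\Rb^D$ are made of $m$ blocks of length $q$, as in $\tau=(\tau_1',\ldots,\tau_m')'$. With $g_k(y):=\E[h(y,Y)\mid Z\in A_k]-\tau_k$, define
$$\psi_{ik}:=\frac{2\,\1_{ik}\,g_k(Y_i)}{p_k},\quad
\hat\psi_{ik}:=\frac{2\,\1_{ik}(\hat h_{ik}-\hat\tau_k)}{\hat p_k},\quad
\Delta:=\E[\psi_1\psi_1'],\quad \hat\Delta:=\frac1n\sum_i\hat\psi_i\hat\psi_i'.$$
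Up to the order of the coordinates, $\Delta$ is the limiting covariance matrix of \cite{DFM}, and $\hat\Delta$ is its usual jackknife-type estimator. For the contrast matrix $T:=[\1_{m-1}:-I_{m-1}]\otimes I_q$, the Wald statistic is
$$\Tc_n:=n\,(T\hat\tau)'(T\hat\Delta T')^{-1}T\hat\tau,$$
with $\Tc_n:=0$ when this is undefined. For disjoint boxes, the estimator written in \cite{DFM} is slightly different. Its diagonal blocks are
\begin{equation}\label{eq:tilde}
\tilde\Delta_{kk}=\Big(1-\frac1{N_k}\Big)^2\hat\Delta_{kk}
-\frac{4(2N_k-1)}{\hat p_kN_k^2}(\1_q+\hat\tau_k)(\1_q+\hat\tau_k)',
\end{equation}
and we call the resulting statistic $\tilde\Tc_n$.

\medskip
The number, the sizes and the overlaps of the boxes are summarized by
$$\mu(z):=\sum_{k=1}^m\frac{\1\{z\in A_k\}}{p_k},\qquad M:=\sup_z\mu(z),\qquad \eta:=\frac{qM}{n}.$$
We use the following non-degeneracy condition, in which $\lambda>0$ does not depend on $n$:
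\begin{equation}\tag{A}\label{A}
u'\Delta u\geq\lambda\sum_k\|u_k\|^2/p_k\quad\text{for every $u$ in the row space of $T$.}
\end{equation}
No upper bound on the spectrum is required.

\begin{thm}\label{thm:wald}
Assume that $\sqrt D\,\eta\to0$, that is, $p^3\sqrt m\,M=o(n)$.
\begin{enumerate}
\item[(i)] For any deterministic vectors $u=u^{(n)}\neq0$ of $\Rb^D$ that satisfy the inequality in \eqref{A}, the variable $\sqrt n\,u'(\hat\tau-\tau)/\sqrt{u'\Delta u}$ converges in law to $\Nc(0,1)$.
\item[(ii)] If \eqref{A} holds and $\theta_n:=n(T\tau)'(T\Delta T')^{-1}T\tau=O(\sqrt\nu)$, then
\begin{equation}\label{eq:chi}
\sup_{t}\big|\Pb(\Tc_n\leq t)-\Pb(\chi^2_\nu(\theta_n)\leq t)\big|\longrightarrow0,
\end{equation}
where $\theta_n$ is the noncentrality parameter, equal to zero under $\Hc_0$. For disjoint boxes, the same holds for $\tilde\Tc_n$.
\end{enumerate}
\end{thm}

In the setting of \cite{DFM}, $M$ is constant and \eqref{A} only says that $T\Delta T'$ is invertible, so their chi-squared limit is a special case. Call the boxes \emph{balanced} if $c_1/m\leq p_k\leq c_2/m$ for two positive constants. If, in addition, each point lies in a bounded number of boxes, then $M=O(m)$. This gives the next statement.

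\begin{cor}\label{cor:bal}
For balanced boxes with bounded overlap, under \eqref{A} and $\Hc_0$, the chi-squared test based on $\Tc_n$ is asymptotically exact whenever $D=o(n^{2/3})$.
\end{cor}

Theorem~\ref{thm:wald} holds along arbitrary sequences of boxes. It thus applies conditionally when the boxes are the leaves of a tree grown on an independent sample, as proposed in \cite{DFM}.

\begin{rem}
For disjoint boxes, \eqref{A} holds if $4\var(g_k(Y)\mid Z\in A_k)\succeq\lambda I_q$ for all $k$. This covers, in any dimension, Gaussian conditional copulas with correlation matrices $R_k\succeq cI_p$. Indeed, move the entries $(R_k)_{ab}$ in a direction $u\in\Rb^q$. Since $\tau_{k,ab}=\frac2\pi\arcsin (R_k)_{ab}$, the derivative of $u'\tau_k$ is at least $2\|u\|^2/\pi$. It equals the covariance of $2u'g_k(Y)$ with the score, whose variance is at most $\|u\|^2/c^2$. The Cauchy--Schwarz inequality gives $\lambda=4c^2/\pi^2$.
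\end{rem}

\section{Sharpness of the chi-squared range}\label{sec:sharp}

Consider a partition with $p_k=1/m$ and the model
\begin{equation}\label{eq:model}
Y=V\varepsilon,\qquad V\text{ uniform on }[0,1],\qquad \varepsilon\text{ uniform on }\{-1,1\}^p,
\end{equation}
where $V$, $\varepsilon$ and $Z$ are independent. Then $\Hc_0$ holds, and so does \eqref{A}, with $\lambda=4/3$ (see Appendix~\ref{app:counter}).

\begin{thm}\label{thm:sharp}
In model \eqref{eq:model}, let $m,p\geq2$ be any sequences such that $D\log D=o(n)$. For each of $\Tc_n$ and $\tilde\Tc_n$, the approximation \eqref{eq:chi} holds if and only if $D=o(n^{2/3})$. If moreover $q=o(m)$, then
\begin{equation}\label{eq:shift}
\Tc_n=\nu+\sqrt{2\nu}\,G_n+\big(1+o_P(1)\big)\frac{m^2}{n}
\Big\{\frac85q^2+\frac{41}{10}q+\frac{27}{16}p(p-1)(p-2)\Big\},
\end{equation}
where $G_n$ converges in law to $\Nc(0,1)$.
\end{thm}

For instance, if $p=2$ and $m\sim cn^{2/3}$, the test of nominal level $\alpha$ based on $\Tc_n$ has limiting level $1-\Phi(z_{1-\alpha}-5.7\,c^{3/2}/\sqrt2)$. This tends to one as $c$ grows. In the simulation recalled in the introduction, $D=60$ and $n^{2/3}\approx63$.

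\section{Bootstrapping and the optimal number of boxes}\label{sec:boot}

The boxes are now disjoint. Choose integers $\ell,b\geq2$, possibly depending on $n$. Cut the observations of box $k$, in order of appearance, into $b_k:=\lfloor N_k/\ell\rfloor$ batches of size $\ell$. Retain the $K$ boxes with $b_k\geq b$. Let $t_1,\ldots,t_r\in[-1,1]^q$ be the Kendall's taus of their batches, and let $\bar t$ be their mean. For $i\neq j$, set
$$c_{ij}:=\frac{1-b_k/r}{b_k-1}\ \text{ if batches $i$ and $j$ both come from box $k$},\qquad
c_{ij}:=-\frac1r\ \text{ otherwise}.$$
For a vector $e$ uniform on $\{-1,1\}^r$ and independent of the data, define
$$Q(e):=\sum_{i\neq j}c_{ij}e_ie_j(t_i-\bar t)'(t_j-\bar t),\qquad
\hat\pi:=\Pb\big(Q(e)\geq Q(\1_r)\mid X_1,\ldots,X_n\big).$$
We use $\hat\pi$ as a p-value, with $Q:=0$ and $\hat\pi:=1$ if $K<2$.

\medskip
The deletion of diagonal terms follows Chen and Qin \cite{CQ}. The calibration by random signs, and its analysis by Lindeberg's method, follow Wang and Xu \cite{WX}, who consider two large groups under a kurtosis condition. Here the groups may be numerous and very small, and we only assume that
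\begin{equation}\tag{B}\label{B}
\tr\var(g_k(Y)\mid Z\in A_k)\geq\lambda q,\qquad k=1,\ldots,m.
\end{equation}

\begin{thm}\label{thm:boot}
Assume $\Hc_0$ and \eqref{B}. If $\Pb(K\geq2)\to1$ and $q\ell^2/(Kb^2)\to0$ in probability, then $\hat\pi$ converges in law to the uniform distribution on $[0,1]$.
\end{thm}

To describe the range and the power of this test, put
$$d^2:=\min_{t\in\Rb^q}\frac1{mq}\sum_{k=1}^m\|\tau_k-t\|^2,\qquad
\rho_n^2:=\frac{\sqrt m}{n}+\frac{m^{3/2}}{n^2}.$$

\begin{thm}\label{thm:power}
Let the boxes be disjoint and balanced. Take $\ell=2$ and $b=\max(2,\lfloor c_1n/(4m)\rfloor)$.
\begin{enumerate}
\item[(i)] Under $\Hc_0$ and \eqref{B}, $\hat\pi$ is asymptotically uniform if $mp^2=o(n^2)$ and $m^3p^2=o(n^4)$.
\item[(ii)] If $d/\rho_n\to\infty$, then $\hat\pi\to0$ in probability, with no condition on $p$.
\item[(iii)] The test that rejects when $Q(\1_r)>q\sqrt{(4K+2)/\alpha}$ has level at most $\alpha$ for all $n$, $m$ and $p$, without \eqref{B}. Its power also tends to one if $d/\rho_n\to\infty$.
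\end{enumerate}
\end{thm}

The rate $\rho_n$ cannot be improved, even for the smaller null hypothesis of equal conditional copulas.

\begin{thm}\label{thm:lower}
There are universal constants $d_0,C>0$ with the following property. Fix $n$, $m$, $p$, a partition with $p_k=1/m$, and $d_*\in(0,d_0]$. For every test $\varphi$, there exist two laws $P_0$ and $P_1$ satisfying \eqref{B} with $\lambda=1/20$, such that the $m$ conditional copulas coincide under $P_0$, $d\geq d_*$ under $P_1$, and
$$\E_{P_1}\varphi-\E_{P_0}\varphi\leq C\big(d_*^2/\rho_n^2+1/n\big).$$
\end{thm}

For fixed $p$, the sign-flip test is therefore asymptotically exact, and consistent at any fixed separation, when $m=o(n^{4/3})$. When $m/n^{4/3}\to\infty$, no test has nontrivial worst-case power at the fixed separation $d_0$.

\section{Conclusion}

Two thresholds govern the comparison of conditional Kendall's taus over balanced boxes. The Wald statistic keeps its chi-squared calibration for $o(n^{2/3})$ degrees of freedom. The testing problem itself remains solvable for $o(n^{4/3})$ boxes, even though most boxes may then be empty.

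\medskip
Some questions remain. Section~\ref{sec:boot} does not cover overlapping boxes, and we do not claim that the conditions on $p$ in Theorem~\ref{thm:power}(i) are necessary. The rate $\rho_n$ is a worst case over all dependence structures, so faster rates may hold for large $p$ under spectral restrictions.

\appendix
\section{Proofs}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The sign $\lesssim$ hides constants that depend at most on $\lambda,c_1,c_2$ and the order of a moment. The symbol $\E_j$ denotes integration over $X_j$ only. The notation of Section~\ref{app:exp} is kept in Section~\ref{app:wald}; the other proofs have their own.

\subsection{An expansion of the Wald statistic}\label{app:exp}

Set $B:=qM$, $P:=\mathrm{Diag}(\sqrt{p_k}I_q)$, $\xi_i:=P\psi_i$, $\hat\xi_i:=P\hat\psi_i$ and $\Gamma:=(T\Delta T')^{-1/2}TP^{-1}$. By \eqref{A}, $\|\Gamma\|\leq\lambda^{-1/2}$. The vectors $\zeta_i:=\Gamma\xi_i$ are centered, have identity covariance, and satisfy $\|\zeta_i\|^2\lesssim B$. Define
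$$L:=\frac1{\sqrt n}\sum_i\zeta_i,\quad w:=\sqrt n\,\Gamma P(\hat\tau-\tau),\quad
\vartheta:=\sqrt n\,\Gamma P\tau,\quad \Ec:=\frac1n\sum_i\Gamma\hat\xi_i\hat\xi_i'\Gamma'-I.$$
Then $\Tc_n=(w+\vartheta)'(I+\Ec)^{-1}(w+\vartheta)$ and $\|\vartheta\|^2=\theta_n$. The next result holds for any matrix $T$ of full row rank that satisfies \eqref{A}.

\begin{prop}\label{prop}
Let $\gamma_n:=D\eta+\sqrt{D\eta}$. If $\eta\log D\to0$, then
$$\|\Ec\|=o_P(1),\qquad \|w-L\|^2+\|\Ec w\|^2=O_P(D\eta),\qquad
|L'(w-L)|+|w'\Ec w|=O_P(\gamma_n).$$
\end{prop}

\begin{proof}
Let $n_k:=np_k$. Since $\E\mu(Z)=m\leq M$ and $1/p_k\leq M$, we have
$$q/n_k\leq\eta,\qquad q^2\,\E(\mu(Z)+m)^2\leq4BD,\qquad \E\|\zeta_1\|^4\lesssim BD.$$
Bessel's inequality reads $\|\E[\zeta_1U']\|_F^2\leq\E\|U\|^2$ for any random vector $U$. For a vector-valued kernel $\Psi$ of $s\leq4$ variables, Hoeffding's decomposition gives
\begin{equation}\label{H}
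\E\Big\|\sum_{i_1,\ldots,i_s\text{ distinct}}\Psi(X_{i_1},\ldots,X_{i_s})\Big\|^2
\lesssim\sum_{S\subset\{1,\ldots,s\}}n^{2s-|S|}\,\E\big\|\E[\Psi\mid X_j,\,j\in S]\big\|^2.
\end{equation}
If $\E_j\Psi=0$, only the sets $S$ containing $j$ contribute.

\medskip\noindent\emph{Step 1: expansions within a box.}
Put $\epsilon_k:=N_k/n_k-1$, $g_{ik}:=g_k(Y_i)$, $\kappa_{ijk}:=h_{ij}-\tau_k-g_{ik}-g_{jk}$, and
$$\bar g_k:=\frac1{n_k}\sum_j\1_{jk}g_{jk},\qquad
\bar\kappa_{ik}:=\frac1{n_k}\sum_{j\neq i}\1_{jk}\kappa_{ijk},\qquad
\bar\kappa_k:=\frac1{n_k}\sum_i\1_{ik}\bar\kappa_{ik}.$$
By Chernoff's bound, $\Omega:=\{\max_k|\epsilon_k|\leq1/2\}$ satisfies $\Pb(\Omega^c)\leq2me^{-1/(12\eta)}\to0$. Write $|U|_{s,i}:=\E[\1_\Omega\|U\|^s\mid X_i]^{1/s}$, and $U=O_*(a)$ if $|U|_{s,i}\lesssim a$ for all $i$ and each fixed $s$.

Given $(\1_{jk})_j$, the $Y_j$ in box $k$ are i.i.d. The coordinates of $g_{jk}$ and $\kappa_{ijk}$ are bounded, and centered in each variable for this conditional law. Burkholder's inequality, used twice for $\bar\kappa_k$, and Chernoff's bound for $\epsilon_k$ give
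$$\epsilon_k=O_*(n_k^{-1/2}),\qquad \bar g_k,\ \bar\kappa_{ik}=O_*(\sqrt{q/n_k}),\qquad
\bar\kappa_k=O_*(\sqrt q/n_k).$$
Conditioning on one observation is harmless: the terms that involve it form either a single bounded term or a sum of conditionally independent centered terms. When $\1_{ik}=1$, we have the identities
$$\hat\tau_k-\tau_k=\frac{2\bar g_k}{1+\epsilon_k}+\frac{n_k^2\,\bar\kappa_k}{N_k(N_k-1)},\qquad
\hat h_{ik}-\tau_k=g_{ik}+\frac{n_k(\bar g_k+\bar\kappa_{ik})-g_{ik}}{N_k-1}.$$
Up to errors $O_*(\sqrt q/n_k^{3/2})$ and $O_*(\sqrt q/n_k)$ respectively, they give
$$\hat\tau_k-\tau_k\simeq2\bar g_k-2\epsilon_k\bar g_k+\bar\kappa_k,\qquad
\frac{\hat h_{ik}-\hat\tau_k}{1+\epsilon_k}\simeq g_{ik}+\bar\kappa_{ik}-\bar g_k-\epsilon_kg_{ik}.$$
The terms with two equal indices are of the same orders as these errors. Hence
\begin{align}
\sqrt n\,P(\hat\tau-\tau)&=n^{-1/2}\sum_i\xi_i+n^{-3/2}\sum_{i\neq j}\tilde f_{ij}+r_0,\label{eq:exp}\\
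\delta_i:=\hat\xi_i-\xi_i&=n^{-1}\sum_{j\neq i}\tilde\phi_{ij}+r_i,\nonumber
\end{align}
where the $k$-th blocks of the kernels are
\begin{align*}
\tilde f_{ij,k}&:=p_k^{-3/2}\1_{ik}\{\1_{jk}\kappa_{ijk}-2(\1_{jk}-p_k)g_{ik}\},\\
\tilde\phi_{ij,k}&:=2p_k^{-3/2}\1_{ik}\{\1_{jk}(\kappa_{ijk}-g_{jk})-(\1_{jk}-p_k)g_{ik}\}.
\end{align*}
They satisfy $\E_1\tilde f_{12}=\E_2\tilde f_{12}=\E_2\tilde\phi_{12}=0$. Moreover $r_{0k}=O_*(\sqrt q/n_k)$, so that $\|r_0\|=O_P(\sqrt D\eta)$, and
\begin{equation}\label{eq:delta}
\delta_{ik}=\1_{ik}\,O_*\big(\sqrt{q/n}/p_k\big),\qquad
r_{ik}=\1_{ik}\,O_*\big(\sqrt{\eta q/n}/p_k\big).
\end{equation}

We also need a tail bound for $e_k:=n^{-1}\sum_j\|\delta_{jk}\|^2$. On $\{|\epsilon_k|\leq1/2\}$,
$$\frac{n_ke_k}{q}\lesssim n_k\epsilon_k^2+\frac{n_k}{q}\|\hat\tau_k-\tau_k\|^2
+\frac{n_k}{qN_k}\sum_j\1_{jk}\|\hat h_{jk}-\tau_k-g_{jk}\|^2.$$
On this event, $\sqrt{n_k}\epsilon_k$ has sub-Gaussian tails by Chernoff's bound. Given $(\1_{jk})_j$, the last two terms are averages of squares of uniformly sub-Gaussian variables, by Hoeffding's inequalities for means and U-statistics. Both facts remain true given $X_i$. Jensen's inequality yields, for some $c>0$,
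\begin{equation}\label{eq:ek}
\E[\1_\Omega\exp(c\,n_ke_k/q)\mid X_i]\lesssim1.
\end{equation}

\noindent\emph{Step 2: bounds on the kernels.}
Let $f:=\Gamma\tilde f$ and $\phi:=\Gamma\tilde\phi$, and let $\chi$ be either of them. Then
$$\|\tilde\chi_{12,k}\|\lesssim\sqrt q\,p_k^{-3/2}\1_{1k}(\1_{2k}+p_k),\quad
\E_2\|\tilde\chi_{12,k}\|^2\lesssim q\1_{1k}/p_k^2,\quad
\E\|(\Gamma'\zeta_1)_k\|^2\lesssim q.$$
Applying the Cauchy--Schwarz inequality in each block and summing over $k$, we get
\begin{gather}
\E_2\|\chi_{12}\|^2\lesssim B^2,\qquad \E\|\chi_{12}\|^2\lesssim BD,\label{K1}\\
\E_2|\chi_{12}'\zeta_2|\lesssim q\mu(Z_1),\qquad
\E_1|\chi_{12}'\zeta_1|\lesssim q(\mu(Z_2)+m),\label{K2}\\
\|\E[\chi_{12}\,\zeta_1'\zeta_2]\|^2\lesssim\sum_k\frac q{p_k}\E[\1_{1k}(\zeta_1'\zeta_2)^2]
=q\,\E[\mu(Z_1)\|\zeta_1\|^2]\leq BD.\label{K3}
\end{gather}

\noindent\emph{Step 3: the vector $w-L$.}
We have $w-L=R+\Gamma r_0$, with $R:=n^{-3/2}\sum_{i\neq j}f_{ij}$. By \eqref{H} and \eqref{K1}, $\E\|R\|^2\lesssim D\eta$. The product $L'R$ is $n^{-2}$ times the sums, over distinct indices, of the kernels $f_{12}'\zeta_3$, $f_{12}'\zeta_1$ and $f_{12}'\zeta_2$. The second is centered in $X_2$ and the third in $X_1$. So \eqref{H}, \eqref{K1} and \eqref{K2} give $\E(L'R)^2\lesssim BD/n+B^2D/n^2\lesssim D\eta$. Finally $|L'\Gamma r_0|=O_P(D\eta)$. This proves both claims about $w-L$.

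\medskip\noindent\emph{Step 4: the matrix $\Ec$ and the vector $\Ec w$.}
Write $\Ec=\Ec_0+C+C'+F$, where
$$\Ec_0:=\frac1n\sum_i\zeta_i\zeta_i'-I,\qquad C:=\frac1n\sum_i\zeta_i\delta_i'\Gamma',\qquad
F:=\frac1n\sum_i\Gamma\delta_i\delta_i'\Gamma'.$$
The matrix Bernstein inequality \cite{Tropp} gives $\Pb(\|\Ec_0\|>t)\leq2D\exp(-ct^2/\eta)$ for $t\leq1$. For $v\in\Rb^D$, we have $(v'\delta_i)^2\leq M\sum_kp_k\|v_k\|^2\|\delta_{ik}\|^2$. Thus $\|F\|\lesssim M\max_kp_ke_k=O_P(\eta\log D)$ by \eqref{eq:ek}. Since $\|C\|^2\leq\|I+\Ec_0\|\,\|F\|$, we obtain $\|\Ec\|=o_P(1)$.

For an $X_i$-measurable matrix $U$, expanding the fourth moment gives $|UL|_{4,i}\lesssim\|U\|_F$, because $\|\zeta_j\|^2/n\lesssim1$. In particular $|(\Gamma'L)_k|_{4,i}\lesssim\sqrt q$. By \eqref{eq:delta} and the inequalities of Minkowski and H\"older, $|\delta_i'\Gamma'L|_{2,i}\lesssim q\mu(Z_i)/\sqrt n$. The same holds for $r_i$ with an extra factor $\sqrt\eta$. Therefore
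\begin{equation}\label{eq:three}
L'FL=O_P(D\eta),\quad \frac1n\sum_i(r_i'\Gamma'L)^2=O_P(D\eta^2),\quad
\frac1n\sum_i(\zeta_i'L)^2=O_P(D).
\end{equation}
It follows that $\|CL\|^2+\|FL\|^2\leq(\|I+\Ec_0\|+\|F\|)L'FL=O_P(D\eta)$. Next, by the Cauchy--Schwarz inequality in each block and by \eqref{eq:ek},
$$\E[\1_\Omega\|C'L\|^2]\lesssim\sum_k\E[\1_\Omega e_k\1_{1k}(\zeta_1'L)^2]
\lesssim\sum_k\frac q{n_k}\E[\1_{1k}\|\zeta_1\|^2]\leq D\eta.$$
The vector $\Ec_0L$ is $n^{-3/2}$ times the sums of the kernels $(\zeta_1\zeta_1'-I)\zeta_2$ and $(\|\zeta_1\|^2-1)\zeta_1$. By \eqref{H} and Bessel's inequality, $\E\|\Ec_0L\|^2\lesssim D\eta$. Hence $\|\Ec L\|^2=O_P(D\eta)$. With Step 3, this gives $\|\Ec w\|^2=O_P(D\eta)$ and
$$w'\Ec w-L'\Ec L=(w-L)'\Ec(w+L)=O_P(D\eta).$$

\noindent\emph{Step 5: the quadratic form $L'\Ec L$.}
Let $\sym(U):=U+U'$ and $J_2:=\E_1[\zeta_1\phi_{12}']$, a function of $X_2$. Define
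$$H_i:=\zeta_i\zeta_i'-I+\tfrac{n-1}{n}\sym(J_i),\qquad G_{ij}:=\sym(\zeta_i\phi_{ij}'-J_j),$$
and $\bar H:=n^{-1}\sum_iH_i$, $\bar G:=n^{-2}\sum_{i\neq j}G_{ij}$. Then $\E H_1=\E_1G_{12}=\E_2G_{12}=0$, and
$$\Ec=\bar H+\bar G+F+\sym\Big(\frac1n\sum_i\zeta_ir_i'\Gamma'\Big).$$
By \eqref{eq:three}, the last two matrices contribute $O_P(D\eta)$ to $L'\Ec L$. Bessel's inequality and \eqref{K1}--\eqref{K3} give
$$\E\|H_1\|_F^2+\E(\tr H_1)^2+\|\E[H_1\zeta_1]\|^2\lesssim BD,\qquad \E\|G_{12}\|_F^2\lesssim B^2D.$$
Here we used $\tr J_2=\E_1[\phi_{12}'\zeta_1]$, $\E[J_2\zeta_2]=\E[\zeta_1\E_2(\phi_{12}'\zeta_2)]$ and $\E[J_2'\zeta_2]=\E[\phi_{12}\zeta_1'\zeta_2]$.

Expand $L'(\bar H+\bar G)L=n^{-1}\sum_{l,t}\zeta_l'(\bar H+\bar G)\zeta_t$. The terms $l=t$ add up to $\tr\{(\bar H+\bar G)(I+\Ec_0)\}$. Its modulus is at most
$$|\tr\bar H|+\|\bar H\|_F\|\Ec_0\|_F+\|\bar G\|_F\|I+\Ec_0\|_F=O_P(\gamma_n).$$
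Sort the terms $l\neq t$ according to which indices coincide. For all patterns but one, \eqref{H} gives the following bounds, each of which is $O(\gamma_n^2)$:
$$\begin{array}{l|c|l}
\text{kernel}&\text{factor}&\text{second moment of the sum}\\\hline
\zeta_2'H_1\zeta_3&n^{-2}&BD/n\\
\zeta_1'H_1\zeta_2&n^{-2}&BD/n+B^2D/n^2\\
\zeta_3'G_{12}\zeta_4&n^{-3}&B^2D/n^2\\
\zeta_1'G_{12}\zeta_3,\ \zeta_2'G_{12}\zeta_3&n^{-3}&B^2D^2/n^2+B^3D/n^3
\end{array}$$
The last line uses $\|\E_j[G_{12}\zeta_j]\|^2\leq D\,\E_j\|G_{12}\|_F^2$ for $j=1,2$. The remaining pattern is $n^{-3}\sum_{i\neq j}\zeta_i'G_{ij}\zeta_j$. By \eqref{K1}, \eqref{K2} and the isotropy of the $\zeta_i$,
$$\E|\zeta_1'G_{12}\zeta_2|\leq\E[\|\zeta_1\|^2|\phi_{12}'\zeta_2|]
+\E[\|\phi_{12}\|\,\|\zeta_1\|\,|\zeta_1'\zeta_2|]+2\E[\|J_2\|_F\|\zeta_2\|]\lesssim BD.$$
This pattern is therefore $O_P(D\eta)$, which completes the proof.
\end{proof}

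\subsection{Proof of Theorem~\ref{thm:wald}}\label{app:wald}

The assumption implies $\eta\log D\to0$ and $\gamma_n=o(\sqrt\nu)$, since $\nu\geq D/2$.

\medskip
(i) The expansion \eqref{eq:exp} does not use \eqref{A}. For the unit vector $v:=P^{-1}u/\|P^{-1}u\|$,
$$\E(v'\tilde f_{12})^2\lesssim q\,\E\Big(\sum_k\frac{\1_{1k}\|v_k\|}{p_k}\Big)^2
\leq qM\sum_k\|v_k\|^2=B.$$
The last two terms of \eqref{eq:exp} thus contribute $O_P(\sqrt\eta+\sqrt D\eta)=o_P(1)$ in the direction $v$. The variables $v'\xi_i$ have variance at least $\lambda$ and are bounded by $4\sqrt B=o(\sqrt n)$. Lindeberg's theorem applies.

\medskip
(ii) Use $(I+\Ec)^{-1}=I-\Ec+\Ec(I+\Ec)^{-1}\Ec$ and Proposition~\ref{prop}. Since $\|\vartheta\|\sqrt{D\eta}=o(\sqrt\nu)$ and $\|\vartheta\|^2\|\Ec\|=o_P(\sqrt\nu)$, we obtain
$$\Tc_n=\|L+\vartheta\|^2+o_P(\sqrt\nu).$$
By passing to subsequences, we may assume either that $\nu$ is constant and $\vartheta$ converges, or that $\nu\to\infty$. In the first case, Lindeberg's theorem for $L$ gives the result.

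In the second case, $\vartheta'L=o_P(\sqrt\nu)$. With $S_i:=\sum_{j\leq i}\zeta_j$,
$$\|L\|^2-\nu=\frac1n\sum_i(\|\zeta_i\|^2-\nu)+\frac2n\sum_i\zeta_i'S_{i-1}.$$
The first sum has variance $O(\eta\nu)$. The second is a martingale with conditional variance $4n^{-2}\sum_i\|S_{i-1}\|^2$. This equals $2\nu(1-1/n)+O_P(\sqrt\nu)$, because $\var\|S_i\|^2\lesssim n^2\nu$. The fourth moments of its increments add up to $O(n^{-1}\E\|\zeta_1\|^4)=o(\nu^2)$. By the martingale central limit theorem, $(\Tc_n-\nu-\theta_n)/\sqrt{2\nu}$ tends to $\Nc(0,1)$. The same is true with $\chi^2_\nu(\theta_n)$ in place of $\Tc_n$. In both cases the limit law is continuous, so \eqref{eq:chi} follows.

For disjoint boxes, \eqref{eq:tilde} shows that, on $\Omega$, the matrix $P(\hat\Delta-\tilde\Delta)P$ is positive semidefinite with norm $O(\eta)$. Whenever $\eta\log D\to0$, we thus have, with probability tending to one,
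\begin{equation}\label{eq:compare}
0\leq\tilde\Tc_n-\Tc_n\lesssim\eta\,\Tc_n=O_P(D\eta).
\end{equation}
Here this is $o_P(\sqrt\nu)$. \qed

\subsection{Proof of Theorem~\ref{thm:boot}}

Condition on the box memberships. It suffices to treat deterministic sequences of memberships with $K\geq2$ and $q\ell^2/(Kb^2)\to0$. The vectors $x_i:=\sqrt\ell(t_i-\tau_1)$ are independent and centered, and $\|x_i\|^2\leq R:=4q\ell$. For a batch of box $k$, the covariance matrix $V_i=V^{(k)}$ dominates $4\var(g_k(Y)\mid Z\in A_k)$. By \eqref{B}, $\|V^{(k)}\|_F^2\geq(\tr V^{(k)})^2/q\gtrsim q$. Put $w_{ij}:=c_{ij}^2\tr(V_iV_j)$ and
$$\sigma^2:=2\sum_{i\neq j}w_{ij}\geq2\sum_k(1-b_k/r)^2\|V^{(k)}\|_F^2,$$
where sums over $k$ run over the retained boxes. At most one of them has $b_k>r/2$. So $\sigma^2\gtrsim Kq$ and $\epsilon:=R/(b\sigma)\to0$. We also have
\begin{equation}\label{eq:c}
|c_{ij}|\leq\frac2b,\qquad \sum_{i\neq j}c_{ij}^2\leq2K+1,\qquad
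\|V^{(k)}\|\leq\frac{\sigma r}{r-b_k}\leq\frac{\sigma r}{(K-1)b}.
\end{equation}
For a batch $i$ of box $k$, the matrix $C_i:=\sum_{j\neq i}c_{ij}^2V_j$ therefore satisfies
$$\|C_i\|\leq\frac{\sigma}{b_k-1}+\sum_{l\neq k}\frac{b_l\,\sigma}{r(r-b_l)}\leq\frac{3\sigma}{b}.$$

\emph{Centering.} Let $Q^x(e):=\sum_{i\neq j}c_{ij}e_ie_jx_i'x_j$. The matrix $(c_{ij})_{i\neq j}$ has zero row sums, so $Q^x(\1_r)=\ell Q(\1_r)$. Given the data, the second moment of $\ell Q(e)-Q^x(e)$ is at most a constant times $K\|\bar x\|^4+\sum_{i\neq j}c_{ij}^2(\bar x'x_j)^2$. Now $\E\|\bar x\|^2\leq R/r$, $r\geq Kb$, and by \eqref{eq:c}
$$\E(\bar x'x_j)^2\leq\frac{R^2+R\sum_i\|V_i\|}{r^2}\leq\frac{R^2}{r^2}+\frac{R\sigma}{(K-1)b}.$$
Hence $\ell Q(e)-Q^x(e)=O_P(\sqrt\epsilon\,\sigma)$.

\medskip
\emph{Gaussian replacement.} Fix an integer $s$ and independent sign vectors $e^1,\ldots,e^s$. Put $W^x:=\sigma^{-1}(Q^x(\1_r),Q^x(e^1),\ldots,Q^x(e^s))$. Replace the $x_i$ one at a time by independent vectors $\gamma_i\sim\Nc(0,V_i)$. Both choices $y_i\in\{x_i,\gamma_i\}$ satisfy $\E[\|y_i\|^2y_iy_i']\preceq3RV_i$. Using this twice gives $\E(y_i'y_j)^4\leq9R^2\tr(V_iV_j)$.

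Each coordinate of $W^y$ is affine in $y_i$. Its linear part is $2U_i/\sigma$, where $U_i=\sum_{j\neq i}\pm c_{ij}y_i'y_j$. With $v_i:=\E U_i^2=\tr(V_iC_i)$,
$$\E U_i^4\leq3\E(y_i'C_iy_i)^2+\sum_{j\neq i}c_{ij}^4\E(y_i'y_j)^4
\lesssim\Big(R\|C_i\|+\frac{R^2}{b^2}\Big)v_i\lesssim\epsilon\sigma^2v_i.$$
So $\sum_i\E|U_i|^3\lesssim\sqrt\epsilon\,\sigma\sum_iv_i\leq\sqrt\epsilon\,\sigma^3$. The first two moments of $x_i$ and $\gamma_i$ agree. Taylor's formula then gives $\E f(W^x)-\E f(W^\gamma)\to0$ for every bounded $f$ with three bounded derivatives.

\medskip
\emph{Absence of ties.} The vectors $W^\gamma$ are tight. They are exchangeable, because the $\gamma_i$ are symmetric. Given $e$, the variance of $Q^\gamma(e)-Q^\gamma(\1_r)$ is $4\sum_{i\neq j}w_{ij}(1-e_ie_j)$. This is $(2+o_P(1))\sigma^2$, since $\max w_{ij}\leq4\epsilon^2\sigma^2$. The Carbery--Wright inequality \cite{CW} states that a nonzero quadratic polynomial $U$ of a Gaussian vector satisfies $\Pb(|U|\leq t\sqrt{\E U^2})\lesssim\sqrt t$. Every limit law of $W^\gamma$ is thus exchangeable and has no ties. Therefore
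$$\E(1-\hat\pi)^s=\Pb\big(Q(\1_r)>\max_{j\leq s}Q(e^j)\big)\longrightarrow\frac1{s+1}.$$
These are the moments of the uniform law. \qed

\subsection{Proof of Theorem~\ref{thm:power}}

Let $I_k:=\1\{N_k\geq2b\}$, $\varpi_k:=\E I_k$ and $\kappa:=\sum_k\varpi_k$. If $b=2$, then $np_k$ is bounded and $\varpi_k\asymp(np_k)^4$. If $b>2$, then $2b\leq np_k/2$, and Chebyshev's inequality gives $1-\varpi_k\leq1/b$. In all cases,
$$\varpi_k\asymp\min(1,n/m)^4,\qquad 1-\varpi_k\leq2/b,\qquad \kappa b^2\asymp\rho_n^{-4}.$$
Multinomial counts are negatively associated \cite{JP}, so the $I_k$ have nonpositive covariances. Separating positive and negative coefficients gives
\begin{equation}\label{eq:NA}
\var\Big(\sum_ka_kI_k\Big)\leq\frac4b\sum_k\varpi_ka_k^2.
\end{equation}
In all the asymptotic claims $\rho_n\to0$ (note that $d\leq1$). Hence $\kappa b\to\infty$ and $K/\kappa\to1$ in probability. Along a subsequence on which $\kappa$ is bounded, $b\to\infty$ and $\kappa\sim m$. So $\liminf\kappa\geq2$ and $\Pb(K\geq2)\to1$. The conditions in (i) mean that $q\rho_n^4\to0$, and (i) follows from Theorem~\ref{thm:boot}.

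\medskip
Let $\Lambda:=q^{-1}\sum_kI_kb_k\|\tau_k-\bar\tau\|^2$, where $\bar\tau:=r^{-1}\sum_kI_kb_k\tau_k$. Given the memberships, $\sum_{j\neq i}c_{ij}\E t_j=\E t_i-\bar\tau$ and $\tr\var(t_i)\leq q$. With \eqref{eq:c}, this gives the conditional moments
$$\E Q(\1_r)=q\Lambda,\qquad \var Q(\1_r)\leq q^2(4\Lambda+4K+2).$$
The level in (iii) follows from Chebyshev's inequality. Given the data, $\E Q(e)^2\lesssim q^2K$. Both claims about power will thus follow from $\Lambda/\sqrt K\to\infty$ in probability.

Let $z_k:=(\tau_k-t^*)/\sqrt q$, where $t^*$ is chosen so that $\sum_k\varpi_kz_k=0$. Then $\|z_k\|\leq2$ and $S:=\sum_k\varpi_k\|z_k\|^2\gtrsim\kappa d^2$. In particular $bS\gtrsim\sqrt\kappa\,d^2/\rho_n^2\to\infty$. By \eqref{eq:NA},
$$\frac\Lambda b\geq\sum_kI_k\|z_k\|^2-\frac1K\Big\|\sum_kI_kz_k\Big\|^2
=S+O_P\Big(\sqrt{\frac Sb}+\frac S{b\kappa}\Big)=S(1+o_P(1)).$$
So $\Lambda/\sqrt K\gtrsim d^2/\rho_n^2$ with probability tending to one. \qed

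\subsection{Proof of Theorem~\ref{thm:lower}}

We compare two finite mixtures of laws. The first construction is that of Paninski \cite{Pan}. The second matches three moments, an idea used for conditional independence in \cite{CDKS}.

Start with $p=2$. In box $k$, let $Y$ be independent of $Z$, with a density relative to the uniform law on $[-1,1]^2$. Write $s_a:=\sgn(y_a)$, and let $0<t\leq1/4$. The taus below follow from $\E[\sgn(U-\tilde U)\sgn(U)]=1/2$ for independent uniform $U$ and $\tilde U$.

\medskip
\emph{Case $m\leq n$.} The density $1+a_ks_1s_2$ has Kendall's tau $a_k/2$. Under the null, take $a_k=0$. Under the alternative, take $(a_{2j-1},a_{2j})=e_j(t,-t)$ with independent signs $e_j$, and $a_m=0$ if $m$ is odd. Then $d^2\geq t^2/6$. The chi-squared divergence between the two laws of the sample satisfies
$$1+\chi^2=\E\Big(1+\frac{2t^2}m\sum_{j\leq m/2}e_j\Big)^n\leq\exp(n^2t^4/m).$$

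\emph{Case $m>n$.} The density $1+a_{k1}s_1+a_{k2}s_2$ has Kendall's tau $-a_{k1}a_{k2}/2$. Draw the vectors $a_k$ independently. Under the null, $a_k$ is uniform on $\{(\pm t,0),(0,\pm t)\}$, so every conditional copula is the independence copula. Under the alternative, $a_k$ is uniform on the four points $(\pm t,\pm t)/\sqrt2$. Then $\tau_k=\pm t^2/4$ with independent signs, and $d^2\geq3t^4/64$ outside an event of prior probability at most $4/m$.

The difference $\Lambda$ of the two priors on $a_k$ annihilates all polynomials of degree at most three. Take a Poisson number of observations with mean $2n$. This number is smaller than $n$ with probability at most $2/n$. The boxes become independent, with mean counts $\kappa:=2n/m\leq2$. In a box with $N$ points, the two mixture densities satisfy
$$f_0\geq2^{-N},\qquad \int(f_1-f_0)^2=\iint(1+a'\tilde a)^N\Lambda(da)\Lambda(d\tilde a).$$
Averaging over $N$, the divergence for one box is at most $e^\kappa\iint e^{2\kappa a'\tilde a}\Lambda(da)\Lambda(d\tilde a)\lesssim\kappa^4t^8$. For all boxes together, $\log(1+\chi^2)\lesssim n^4t^8/m^3$.

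\medskip
For general $p$, repeat the first coordinate $\lfloor p/2\rfloor$ times and the second $\lceil p/2\rceil$ times. The divergences are unchanged. At least $q/2$ pairs involve both coordinates, so $d^2$ is at worst halved. For these pairs, $g_k(y)=y_1y_2+O(t)$ has variance $1/9+O(t)$. Hence \eqref{B} holds with $\lambda=1/20$ for small $t$.

Choose $t=4d_*$ in the first case and $t^2=7d_*$ in the second. Then $d\geq d_*$, outside the exceptional prior event, and $\log(1+\chi^2)\lesssim d_*^4/\rho_n^4$. The total variation distance is at most $\min(1,\sqrt{\chi^2})\lesssim d_*^2/\rho_n^2$. Removing the exceptional event and the Poisson sampling costs $O(1/n)$. The claimed inequality thus holds on average over the two priors, and hence for some pair $(P_0,P_1)$. \qed

\section{A counter-example: proof of Theorem~\ref{thm:sharp}}\label{app:counter}

Let $\omega_i:=(\varepsilon_{ia}\varepsilon_{ib})_{a<b}$. These vectors are centered, have identity covariance, and satisfy $\|\omega_i\|^2=q$. Counting triangles gives $\E(\omega_1'\omega_2)^3=\gamma:=p(p-1)(p-2)$. If $V_i<V_j$, then $h_{ij}=\omega_j$. Hence $\tau_k=0$, $g_k(Y_i)=V_i\omega_i$ and $\Delta=(4m/3)I_D$. Sufficiency follows from Theorem~\ref{thm:wald}.

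\medskip
\emph{An exact representation.} Put $N:=n/m$, so that $\eta=q/N$. We condition on all the $Z_i$ and $V_i$. On events of probability tending to one, $\max_k|N_k/N-1|\to0$, and we work on these events. Number the observations of box $k$ by increasing $V$. Then
$$\hat h_{ik}=\frac{(i-1)\omega_i+\sum_{j>i}\omega_j}{N_k-1},\qquad
\hat\tau_k=\sum_jc_j\omega_j,\qquad c_j:=\frac{2(j-1)}{N_k(N_k-1)}.$$
Let $\sigma_k^2:=\sum_jc_j^2=2(2N_k-1)/\{3N_k(N_k-1)\}$ and $a_j:=c_j/\sigma_k$. Then $\hat\Delta_{kk}/n=\sigma_k^2\sum_{i,j}s_{ij}\omega_i\omega_j'$, where
$$s_{ij}:=\frac4{N_k^2\sigma_k^2}\Big\{\frac{u_{ij}}{(N_k-1)^2}-N_kc_ic_j\Big\},\qquad
u_{jj}:=j(j-1),\quad u_{ij}:=2(\min(i,j)-1)\ \ (i\neq j).$$
With $y_j:=j/N_k$, we have, uniformly in the indices and the boxes,
$$\sqrt Na_j=\sqrt3y_j+o(1),\quad Ns_{jj}=3y_j^2+o(1),\quad
N^2s_{ij}=6\min(y_i,y_j)-12y_iy_j+o(1)\ \ (i\neq j).$$
Also $\sum_js_{jj}=2(N_k+1)/(2N_k-1)-4/N_k$. Riemann sums now give, in each box,
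\begin{equation}\label{eq:lim}
\begin{gathered}
N\Big(\sum_js_{jj}-1\Big)\to-\frac52,\qquad N\sum_js_{jj}a_j^2\to\frac95,\qquad N\sum_js_{jj}^2\to\frac95,\\
N\sum_{i\neq j}s_{ij}a_ia_j\to-\frac85,\qquad N\Big(\sum_js_{jj}a_j\Big)^2\to\frac{27}{16}.
\end{gathered}
\end{equation}

Let $v$ be the unit vector proportional to $(1/\sigma_k)_k$, and $\Pi:=I_m-vv'$. Write $\Pi=O'O$, where $O$ has $m-1$ orthonormal rows and has columns $o_k$. From now on, indices run over the whole sample, $k_i$ is the box of observation $i$, and $s_{ij}:=0$ if $k_i\neq k_j$. With $x_i:=o_{k_i}\otimes\omega_i$,
$$\Tc_n=w'(I+\Ec)^{-1}w,\qquad w:=\sum_ia_ix_i,\qquad \Ec:=\sum_{i,j}s_{ij}x_ix_j'-I.$$
Since $n\sigma_k^2\sim4m/3$ uniformly, Proposition~\ref{prop} gives $\|\Ec\|=o_P(1)$ for this normalization too.

\medskip
\emph{The conditional bias.} Set $H_i:=x_ix_i'-\E[x_ix_i']$. Then
$$\Ec w=\sum_{i\neq j}s_{ii}a_jH_ix_j+(\E\Ec)w+\sum_is_{ii}a_iH_ix_i
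+\sum_{i\neq j}\sum_ls_{ij}a_l\,x_ix_j'x_l.$$
We have $\|\E\Ec\|\lesssim1/N$, $\|x_i\|^2=q\Pi_{k_ik_i}$, $H_ix_i=(q-1)\Pi_{k_ik_i}x_i$ and $\sum_{l\neq j}a_l^2\E(x_j'x_l)^2\leq q$. By orthogonality, the second and third terms have second moments $O(nq/N^3)$ and $O(nq^3/N^3)$. In the last term, the cases $l=j$, $l=i$ and $l\notin\{i,j\}$ give $O(nq^3/N^3)$, $O(nq/N^3+nq^2/N^4)$ and $O(nq^2/N^3)$. All these bounds are $O(D\eta^2)$. The first term has second moment
$$(q^2-q)\sum_{i\neq j}s_{ii}^2a_j^2\,\Pi_{k_ik_i}\Pi_{k_ik_j}^2
+\gamma\sum_{i\neq j}s_{ii}a_is_{jj}a_j\,\Pi_{k_ik_j}^3=O(D\eta).$$
Consequently $\Tc_n=\Pc_n+o_P(D\eta)$, where $\Pc_n:=\|w\|^2-w'\Ec w+\|\Ec w\|^2$. Moreover $\E\|w\|^2=\nu$ and
$$\E[w'\Ec w]=\tr\E\Ec+(q^2-q)\sum_is_{ii}a_i^2\,\Pi_{k_ik_i}^2
+(q^2+q)\sum_{i\neq j}s_{ij}a_ia_j\,\Pi_{k_ik_i}^2.$$
Use \eqref{eq:lim}, together with $\sum_l\Pi_{kl}^2=\Pi_{kk}$ and $v_k^2\sim1/m$. The two contributions with coefficient $9/5$ cancel, and
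\begin{equation}\label{eq:bias}
\E\Pc_n-\nu=\frac{m-1}{N}\Big\{\frac52q+\frac85(q^2+q)\frac{m-1}m
+\frac{27}{16}\gamma\,\frac{m-2}m\Big\}+o(D\eta)\geq\Big(\frac25+o(1)\Big)D\eta.
\end{equation}

\emph{Necessity.} Suppose that $D\eta\gtrsim\sqrt D$ along a subsequence, and that \eqref{eq:chi} holds for $\Tc^*\in\{\Tc_n,\tilde\Tc_n\}$. Then $D\to\infty$. Along a further subsequence, $U_n^*:=(\Tc^*-\nu)/(D\eta)$ tends to a centered, possibly degenerate, Gaussian variable $U^*$. By \eqref{eq:compare}, $U_n:=(\Pc_n-\nu)/(D\eta)$ is tight and $U_n\leq U_n^*+o_P(1)$.

Conditionally, $U_n$ is a polynomial of degree at most $12$ in independent signs. Bonami's inequality \cite[Chapter 9]{OD} states that such a polynomial $U$, of degree $s$, satisfies $\E U^4\leq9^s(\E U^2)^2$. By the Paley--Zygmund inequality, the conditional second moments $\kappa_n$ of $U_n$ are therefore tight too. Fix $t$, and take an unconditional subsequential limit $(U,U^*,I)$ of $(U_n,U_n^*,\1\{\kappa_n\leq t\})$. Uniform integrability and \eqref{eq:bias} give
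$$\tfrac25\,\E I\leq\E[UI]\leq\E[U^*I]=-\E[U^*(1-I)]\leq\sqrt{\var(U^*)(1-\E I)}.$$
This is impossible for large $t$, since $\E I$ is then close to one.

\medskip
\emph{The case $q=o(m)$.} Define $w^\circ$, $\Ec^\circ$ and $\Pc_n^\circ$ as above, with $O$ replaced by $I_m$. Proposition~\ref{prop} with $T=I_D$ gives $\|\Ec^\circ\|=o_P(1)$. The calculation of \eqref{eq:bias} with $\Pi=I_m$ shows that $\E\Pc_n^\circ-D$ is equivalent to the shift in \eqref{eq:shift}.

Let $J:=vv'\otimes I_q$. The blocks of $\Ec^\circ w^\circ$ are independent and centered, with second moments $O(q\eta)$. So $\|J\Ec^\circ w^\circ\|^2=O_P(q\eta)$, and likewise $\|Jw^\circ\|^2=O_P(q)$. One obtains $\Pc_n$ from $\Pc_n^\circ$ by replacing $w^\circ$ with $(I-J)w^\circ$ and $\Ec^\circ$ with $(I-J)\Ec^\circ(I-J)$. Hence
$$\Pc_n-\Pc_n^\circ=O_P\big(q+\sqrt{qD\eta}\big)=o_P\big(\sqrt D+D\eta\big).$$
The difference $\Pc_n^\circ-\|w^\circ\|^2$ is a sum of $m$ independent terms. By Bonami's inequality, each has second moment $O(q^2\eta)$. This sum thus differs from its mean by $O_P(\sqrt{qD\eta})$. Finally, the variables $\|w_k^\circ\|^2$ are independent, with mean $q$, variance $2q(1+o(1))$ and, by Bonami's inequality again, bounded kurtosis. Lyapunov's theorem gives \eqref{eq:shift}. \qed

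\begin{thebibliography}{99}\small
\bibitem{AP} M. G. Akritas and N. Papadatos. Heteroscedastic one-way ANOVA and lack-of-fit tests. \emph{J. Amer. Statist. Assoc.} 99 (2004).
\bibitem{CDKS} C. Canonne, I. Diakonikolas, D. Kane and A. Stewart. Testing conditional independence of discrete distributions. \emph{Proc. STOC} (2018).
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\Rb^n$. \emph{Math. Res. Lett.} 8 (2001).
\bibitem{CD} N. Chakraborty and S. Das. Berry--Esseen bounds and bootstrap approximations for the Hilbert-space norm of U-statistics. arXiv:2608.25463 (2026).
\bibitem{CQ} S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38 (2010).
\bibitem{Chen} X. Chen. Gaussian and bootstrap approximations for high-dimensional U-statistics and their applications. \emph{Ann. Statist.} 46 (2018).
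\bibitem{DF17} A. Derumigny and J.-D. Fermanian. About tests of the ``simplifying'' assumption for conditional copulas. \emph{Depend. Model.} 5 (2017).
\bibitem{DF22} A. Derumigny and J.-D. Fermanian. Conditional empirical copula processes and generalized measures of association. \emph{Electron. J. Stat.} 16 (2022).
\bibitem{DFM} A. Derumigny, J.-D. Fermanian and A. Min. Testing for equality between conditional copulas given discretized conditioning events. arXiv:2008.09498 (2020).
\bibitem{HMZX} Y. He, B. Meng, Z. Zeng and G. Xu. On the phase transition of Wilks' phenomenon. \emph{Biometrika} 108 (2021).
\bibitem{JF} M. D. Jim\'enez-Gamero and A. M. Franco-Pereira. Testing the equality of a large number of means of functional data. \emph{J. Multivariate Anal.} 185 (2021).
\bibitem{JP} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11 (1983).
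\bibitem{KS} M. S. Kurz and F. Spanhel. Testing the simplifying assumption in high-dimensional vine copulas. \emph{Electron. J. Stat.} 16 (2022).
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press (2014).
\bibitem{Pan} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54 (2008).
\bibitem{Park} J. Park. Testing homogeneity of proportions from sparse binomial data with a large number of groups. arXiv:1712.03317 (2017).
\bibitem{Portnoy} S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16 (1988).
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012), Theorem 1.4.
\bibitem{WX} R. Wang and W. Xu. An approximate randomization test for the high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. \emph{Biometrika} 109 (2022).
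\end{thebibliography}
\end{document}
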